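# An Extragradient Method with Path Length of Optimal Order for Generalized Variational Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the generalized variational inequality on a closed convex subset of $\mathbb R^n$, for an upper semicontinuous mapping with nonempty compact convex values whose dual solution set $S_D$ is nonempty. We construct an extragradient-type method whose iterates converge to a solution and satisfy $\sum_i\|x_{i+1}-x_i\|\le c\sqrt n\,\operatorname{dist}(x_0,S_D)$, where $c$ is an absolute constant. No deterministic method based on evaluations of the mapping can improve the order $\sqrt n$. The main tool is an $O(\sqrt n)$-competitive rule for chasing nested convex sets in Euclidean space. The constant is large, and no claim of computational efficiency is made.

**Key words:** *generalized variational inequality, extragradient method, multi-valued mapping, finite length, nested convex body chasing*

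**Mathematics Subject Classification:** *47H04, 49J40, 52A40, 68W27*

## 1 Introduction

Let $C\subset\mathbb R^n$ be nonempty, closed and convex, and let $F:C\to2^{\mathbb R^n}$ have nonempty values. The generalized variational inequality asks for $x^*\in C$ and $\xi\in F(x^*)$ with
$$\langle\xi,y-x^*\rangle\ge0,\quad\forall\,y\in C.\tag{1.1}$$
We write $S$ for the set of such points $x^*$. The dual, or Minty, solution set is
$$S_D:=\{x\in C:\langle\zeta,y-x\rangle\ge0,\ \forall\,y\in C,\ \forall\,\zeta\in F(y)\}.$$

Fang and He [8, Theorem 3.1] proved that their extragradient method converges to a solution when $F$ is continuous with compact convex values and $\emptyset\ne S\subset S_D$. Ye and He [18] obtained convergence of the whole sequence under the weaker condition $S_D\neq\emptyset$ for continuous single-valued mappings, and Burachik and Díaz Millán [6] did so for continuous multi-valued ones. This condition also underlies Konnov's combined relaxation methods [12], recent methods in Hilbert space [7], and the polynomial-time algorithm of [1] for approximate solutions of Lipschitz problems.

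A convergence theorem does not say how far the iterates travel before they settle. Under the hypotheses of [8], the iterates of that paper can have infinite total length, even for a polynomial mapping in the plane (Section 5). The method of [18] projects successively onto nested convex sets, so a finite length bound, with a factor $n^{O(n)}$, can be derived from the work of Manselli and Pucci [14].

We determine the best possible order of this factor. Our assumptions are:

**(A)** $F$ is upper semicontinuous with nonempty compact convex values, and $S_D\ne\emptyset$.

Under (A), and with arbitrary selections from $F$, the iterates of our method converge to a solution and
$$\sum_{i=0}^\infty\|x_{i+1}-x_i\|\le c\sqrt n\,\operatorname{dist}(x_0,S_D)\tag{1.2}$$
with an absolute constant $c$. Compared with [8, Theorem 3.1], lower semicontinuity and the inclusion $S\subset S_D$ are dropped, and convergence is strengthened to (1.2). The bound involves no Lipschitz constant or error bound. For deterministic methods the factor cannot be smaller than $\sqrt{n-1}$, even under the hypotheses of [8].

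The proof goes through *nested convex body chasing*. In that problem, closed convex sets $C_0\supset C_1\supset\cdots$ are revealed one at a time, and a point of each must be chosen so that the total movement is small. Friedman and Linial [9] gave the lower bound $\sqrt n$ for the competitive ratio. Following [3, 2], Bubeck, Klartag, Lee, Li and Sellke [5] obtained $O(\sqrt{n\log n})$, which is the best earlier upper bound known to us. We prove the bound $O(\sqrt n)$.

Section 2 describes the method and proves the lemmas. Section 3 contains the chasing bound and the convergence theorem. Section 4 proves the lower bound for a general framework of methods, and Section 5 gives the example of infinite length.

## 2 Algorithms

The norm is Euclidean, $B(x,r)$ is a closed ball, and $\Pi_K$ is the projection onto $K$. We use two classical tools.

The *Prékopa–Leindler inequality* [10] states that if $0<t<1$ and nonnegative measurable functions satisfy $h((1-t)x+ty)\ge f(x)^{1-t}g(y)^t$ for all $x,y$, then $\int h\ge(\int f)^{1-t}(\int g)^t$. In particular, marginals of log-concave functions are log-concave.

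The *Steiner point* of a nonempty compact convex set $K$ is
$$\operatorname{st}(K)=n\int u\,\max_{y\in K}\langle u,y\rangle\,du,$$
where $du$ is the uniform probability measure on the unit sphere. It belongs to $K$ [16]. Along a decreasing sequence of sets contained in a ball of radius $r$, it moves a total distance of at most $nr$ [5]. Indeed, each move is at most $n$ times the decrease of $\int\max_{y\in K}\langle u,y\rangle\,du\in[0,r]$.

Let $L$ be the least positive integer with $2^L\ge n$, and put
$$w_j=2^{-j},\qquad\lambda_j=2^{28j},\qquad\rho_j=5\cdot2^{-14j},\qquad\Delta_j=2^{-13j-36}.$$
Let $N_j(x,\cdot)$ be the Gaussian law with mean $x$ and covariance $(w_j/\lambda_{j-1})I$. For a nonempty compact convex set $K\subset B(0,\sqrt n)$, define
$$V_L(x)=\frac{\lambda_L}2\operatorname{dist}^2(x,K),\qquad V_{j-1}(x)=-w_j\log\int e^{-V_j(y)/w_j}N_j(x,dy)\quad(j=L,\dots,1).\tag{2.1}$$
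Let $X_0=0,X_1,\dots,X_L$ be the Markov chain in which $X_j$, given $X_{j-1}=x$, has the law
$$e^{(V_{j-1}(x)-V_j(y))/w_j}N_j(x,dy).\tag{2.2}$$
Set $Y=\Pi_K(X_L)$ and
$$\Psi(K)=V_0(0),\qquad m(K)=\mathbb EY,\qquad s_K(a)=\mathbb E|\langle a,Y-m(K)\rangle|.$$
Since $s_K$ is a seminorm, for each $j\ge1$ there is a nonempty compact convex set $M_j(K)$ with support function
$$a\mapsto\langle a,m(K)\rangle+\left(\tfrac12-2^{-j}\right)s_K(a).$$
We have $M_1(K)=\{m(K)\}$. Moreover $M_j(K)\subset K$ for all $j$, because
$$\tfrac12s_K(a)=\mathbb E\langle a,Y-m(K)\rangle_+\le\max_{y\in K}\langle a,y-m(K)\rangle.$$

**Procedure 2.1.**

(a) Suppose that nonempty compact convex sets $B(0,\sqrt n)\supset K_0\supset K_1\supset\cdots$ are revealed one at a time. For $1\le j\le L$, a *$j$-block* is a maximal interval of indices $t$ on which $\lfloor\Psi(K_t)/\Delta_j\rfloor$ is constant. At time $t$, let $t_j\le t$ be the first index of the $j$-block containing $t$. Compute
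$$p_t^1=m(K_{t_1}),\qquad p_t^{j+1}=\Pi_{M_{j+1}(K_{t_{j+1}})}(p_t^j)\quad(1\le j<L),$$
and return $y_t=\operatorname{st}\big(K_t\cap B(p_t^L,2\rho_L)\big)$.

(b) Suppose that $x_0\in C_0$ and that nonempty closed convex sets $C_0\supset C_1\supset\cdots$ are revealed one at a time. While $x_0\in C_t$, return $x_t=x_0$. Afterwards, let $r$ be the least number $2^k$, $k\in\mathbb Z$, with $r\ge\operatorname{dist}(x_0,C_t)$. Apply (a) to the sets $(\sqrt n/r)\big((C_t-x_0)\cap B(0,r)\big)$, restarting whenever $r$ changes, and return $x_t=x_0+(r/\sqrt n)y_t$.

**Algorithm 2.2.** Take $x_0\in C$. Put $C_0=C$, $\varepsilon_0=1$ and $i=0$.

*Step 1.* Put $z_0=x_i$ and $G_0=C$. For $k=0,1,\dots$, take any $\zeta_k\in F(z_k)$. Let $G_{k+1}=\emptyset$ if $\zeta_k=0$, and otherwise let
$$G_{k+1}=\{v\in G_k:\langle\zeta_k,z_k-v\rangle\ge\varepsilon_i^2\|\zeta_k\|\}.$$
If $G_{k+1}\cap B(x_i,2\varepsilon_i)=\emptyset$, go to Step 2. Otherwise continue with $z_{k+1}=\Pi_{G_{k+1}}(x_i)$.

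*Step 2.* Using all the pairs $(z_k,\zeta_k)$ from Step 1, put
$$C_{i+1}=\{v\in C_i:\langle\zeta_k,z_k-v\rangle\ge0\ \text{for all }k\}.$$
Let $x_{i+1}\in C_{i+1}$ be the point returned by Procedure 2.1(b).

*Step 3.* If $\|x_{i+1}-x_i\|\le\varepsilon_i$, call the iteration *short* and put $\varepsilon_{i+1}=\varepsilon_i/2$. Otherwise put $\varepsilon_{i+1}=\varepsilon_i$. Increase $i$ by one and return to Step 1.

**Remark 2.3.** Keeping all cuts follows [18, 6]. Step 1 is in the spirit of the inner loops of [12] and of the level method [13]. Gaussian-weighted centers, doubling the radius, and a final correction inside a small ball come from the chasing literature [3, 2, 5]. A single integration in (2.1) is a weighted form of the Wills functional [11], and the full recursion has the form of the Parisi recursion for spin glasses [15]. The new point is that this recursion makes the sets $M_j(K)$ stable at all the scales $\Delta_j$ (Lemma 2.7), while $\Psi$ has range $O(n)$.

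We begin with the basic properties of the construction.

**Lemma 2.4.** *Let $K\subset B(0,\sqrt n)$ be nonempty, compact and convex.*

(i) *Each $V_j$ is nonnegative and convex, has a $\lambda_j$-Lipschitz gradient, and does not decrease when $K$ shrinks.*

(ii) $0\le\Psi(K)\le11n$.

(iii) *Put $b_j=\sum_{i=0}^{j-1}\lambda_i^{-1}\in[1,2]$ for $j\ge1$. Then $\mathbb EX_j=-b_j\nabla V_0(0)$ for $1\le j\le L$, and $m(K)=-b_{L+1}\nabla V_0(0)$.*

(iv) *For $\|a\|=1$ and $1\le j\le L$, the standard deviation of $\langle a,Y-X_j\rangle$ is at most $\rho_j$.*

*Proof.* (i) The claims are standard for $V_L$. Nonnegativity and monotonicity pass directly through (2.1), and convexity passes through it by the Prékopa–Leindler inequality. Differentiating (2.1), either directly or after substituting $y=x+z$, gives
$$\nabla V_{j-1}(x)=\lambda_{j-1}\big(x-\mathbb E[X_j\mid X_{j-1}=x]\big)=\mathbb E[\nabla V_j(X_j)\mid X_{j-1}=x]\tag{2.3}$$
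and
$$\nabla^2V_{j-1}(x)=\lambda_{j-1}I-\frac{\lambda_{j-1}^2}{w_j}\operatorname{Cov}(X_j\mid X_{j-1}=x).$$
Together with convexity, this yields $0\preceq\nabla^2V_{j-1}\preceq\lambda_{j-1}I$ and
$$\operatorname{Cov}(X_j\mid X_{j-1})\preceq(w_j/\lambda_{j-1})I.\tag{2.4}$$
In particular, each $V_j$ grows at most quadratically and each $X_j$ has finite second moments.

(ii) By monotonicity it suffices to treat $K=\{y\}$. Gaussian integration gives $V_j(x)=\frac{\alpha_j}2\|x-y\|^2+c_j$, where $\alpha_L=\lambda_L$, $c_L=0$ and
$$\alpha_{j-1}=\frac{\alpha_j\lambda_{j-1}}{\alpha_j+\lambda_{j-1}}\le\lambda_{j-1},\qquad c_{j-1}=c_j+\frac{nw_j}2\log\Big(1+\frac{\alpha_j}{\lambda_{j-1}}\Big).$$
Hence $\Psi(K)\le\frac n2+\frac n2\log(1+2^{28})\le11n$.

(iii) By (2.3), $\theta_j=\nabla V_j(X_j)$ is a martingale with the constant initial value $\theta_0=\nabla V_0(0)$. Write $X_{L+1}=Y=X_L-\theta_L/\lambda_L$. By (2.3) and (2.4),
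$$X_{j+1}-X_j=-\theta_j/\lambda_j+U_j\qquad(0\le j\le L),\tag{2.5}$$
where $\mathbb EU_j=0$ and $\|\langle a,U_j\rangle\|_{L^2}\le\lambda_j^{-1/2}$ for $\|a\|=1$. Taking expectations proves (iii).

(iv) Given $X_{j-1}=x$, the density of $X_j$ is proportional to $e^{-W/w_j}$, where $W(y)=V_j(y)+\frac{\lambda_{j-1}}2\|y-x\|^2$. Integration by parts under this conditional law gives
$$\mathbb E\langle a,\nabla W(X_j)\rangle^2=w_j\,\mathbb E\,\partial_a^2W(X_j)\le w_j(\lambda_j+\lambda_{j-1})\le\lambda_j.$$
Since $\theta_j=\nabla W(X_j)-\lambda_{j-1}(X_j-x)$, this bound and (2.4) show that the conditional standard deviation of $\langle a,\theta_j\rangle$ is at most $2\sqrt{\lambda_j}$. Therefore
$$\|\langle a,\theta_j-\theta_0\rangle\|_{L^2}\le2\sum_{i=1}^j\sqrt{\lambda_i}\le3\sqrt{\lambda_j}.$$
By (2.5), the standard deviation of $\langle a,X_{i+1}-X_i\rangle$ is at most $4\lambda_i^{-1/2}$. Summing over $j\le i\le L$ proves (iv). □

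In what follows, primes mark the objects associated with a nonempty compact convex subset $K'\subset K$.

**Lemma 2.5.** *Let $\Delta=\Psi(K')-\Psi(K)$. Then $\|m(K)-m(K')\|\le2+\Delta$. For $1\le j\le L$, the total variation distance between the laws of $X_j$ and $X_j'$ is at most $(2^j\Delta)^{1/2}$.*

*Proof.* Put $D_j=V_j'-V_j\ge0$. Since $\nabla^2D_0\preceq I$,
$$0\le D_0(-\nabla D_0(0))\le\Delta-\tfrac12\|\nabla D_0(0)\|^2.$$
Lemma 2.4(iii) now gives $\|m(K)-m(K')\|\le2\sqrt{2\Delta}\le2+\Delta$.

Let $d_i=\mathbb ED_i(X_i')\ge0$, so that $d_0=\Delta$. By (2.2), $(d_{i-1}-d_i)/w_i$ is the relative entropy of the $i$th primed transition with respect to the unprimed one, averaged over $X'_{i-1}$. It is therefore nonnegative. The relative entropy of the law of $(X_1',\dots,X_j')$ with respect to that of $(X_1,\dots,X_j)$ is thus
$$\sum_{i=1}^j\frac{d_{i-1}-d_i}{w_i}\le\frac{d_0-d_j}{w_j}\le2^j\Delta.$$
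Pinsker's inequality gives the second claim. □

Although the law of $X_j$ need not be log-concave, Borell's argument [4] can be adapted to it.

**Lemma 2.6.** *For every affine $f:\mathbb R^n\to\mathbb R$ and $1\le j\le L$,*
$$\|f(X_j)\|_{L^2}\le12\cdot4^j\,\mathbb E|f(X_j)|.$$

*Proof.* Let $P$ be the law of $X_j$ and let $\kappa=2^j$. For a Borel set $A$, define $q_j^A=\mathbf 1_A$ and
$$q_{i-1}^A(x)=\big(\mathbb E[q_i^A(X_i)^{1/w_i}\mid X_{i-1}=x]\big)^{w_i}\qquad(i=j,\dots,1).$$
All the exponents $1/w_i$ lie in $[1,\kappa]$, so repeated use of Jensen's inequality gives
$$P(A)\le q_0^A(0)\le P(A)^{1/\kappa}.\tag{2.6}$$
By (2.2), the functions $u_i^A=q_i^Ae^{-V_i}$ satisfy
$$u_{i-1}^A(x)^{1/w_i}=\int u_i^A(y)^{1/w_i}N_i(x,dy).$$

Let $A,H,G$ be Borel sets with $(1-t)A+tH\subset G$, where $0<t<1$. We claim that
$$u_i^G((1-t)x+tx')\ge u_i^A(x)^{1-t}u_i^H(x')^t\qquad\text{for all }x,x'.$$
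For $i=j$ this follows from the convexity of $V_j$. It passes from $i$ to $i-1$ by the Prékopa–Leindler inequality, because the density of $N_i(x,dy)$ is jointly log-concave in $(x,y)$. Taking $i=0$ and $x=x'=0$, and using (2.6), we obtain
$$P(G)\ge P(A)^{\kappa(1-t)}P(H)^{\kappa t}.\tag{2.7}$$

We may assume that $\beta:=4\kappa\,\mathbb E|f(X_j)|>0$. For $\tau>1$, the sets
$$A=\{|f|\le\beta\},\qquad H=\{|f|>\tau\beta\},\qquad G=\{|f|>\beta\}$$
satisfy $(1-t)A+tH\subset G$ with $t=2/(\tau+1)$. Markov's inequality gives $P(G)\le1/(4\kappa)$, and hence $P(A)^\kappa\ge3/4$. By (2.7), $P(H)^{\kappa t}\le1/3$, so $P(H)\le e^{-\tau/(2\kappa)}$. Consequently
$$\mathbb Ef(X_j)^2\le\beta^2\Big(1+\int_0^\infty2\tau e^{-\tau/(2\kappa)}d\tau\Big)=\beta^2(1+8\kappa^2)\le9\kappa^2\beta^2.\qquad□$$

The next lemma is the key estimate. Its error $\rho_j$ tends to zero faster than the permitted change $\Delta_j$ of the potential.

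**Lemma 2.7.** *If $1\le j\le L$ and $\Psi(K')-\Psi(K)\le\Delta_j$, then*
$$M_j(K)\subset M_{j+1}(K')+B(0,2\rho_j).$$

*Proof.* Fix a unit vector $a$. Write $s=s_K(a)$, $s'=s_{K'}(a)$, and
$$g=\langle a,X_j-\mathbb EX_j\rangle,\qquad g'=\langle a,X_j'-\mathbb EX_j'\rangle,\qquad d=\langle a,\mathbb EX_j-\mathbb EX_j'\rangle.$$
By Lemma 2.4(iv), $\big|\mathbb E|g|-s\big|\le\rho_j$ and $\big|\mathbb E|g'|-s'\big|\le\rho_j$.

By Lemma 2.5, we can couple $X_j$ and $X_j'$ so that they agree outside an event $\Omega$ of probability $\delta\le2^{-6j-18}$. Put $\eta=\sqrt\delta\,(\|g\|_{L^2}+\|g'\|_{L^2})$. The Cauchy–Schwarz inequality gives $\mathbb E[|g'-g|\mathbf 1_\Omega]\le\eta$. Outside $\Omega$ we have $g'-g=d$. Since $\mathbb E(g'-g)=0$, it follows that $(1-\delta)|d|\le\eta$. Hence $|d|\le2\eta$ and $\mathbb E|g-g'|\le2\eta$. With Lemma 2.4(iii), this gives
$$|\langle a,m(K)-m(K')\rangle|\le4\eta,\qquad s\le s'+2\eta+2\rho_j.\tag{2.8}$$

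By Lemma 2.6 and (2.8),
$$\eta\le2^{-3j-9}\cdot12\cdot4^j\,(s+s'+2\rho_j)\le\frac{2^{-j}}{20}(s'+\eta+2\rho_j).$$
Thus $\eta\le2^{-j}(s'+2\rho_j)/10$. Using (2.8) again,
$$\begin{aligned}
\langle a,m(K)\rangle+(\tfrac12-2^{-j})s&\le\langle a,m(K')\rangle+(\tfrac12-2^{-j})s'+5\eta+\rho_j\\
&\le\langle a,m(K')\rangle+(\tfrac12-2^{-j-1})s'+2\rho_j.
\end{aligned}$$
This is the required inequality between support functions. □

We can now check that all the steps can be carried out.

**Proposition 2.8.** *Procedure 2.1 is well defined, and in part (a)*
$$\|p_t^{j+1}-p_t^j\|\le2\rho_j\quad(1\le j<L),\qquad\|y_t-p_t^L\|\le2\rho_L.\tag{2.9}$$
*If $S_D\ne\emptyset$, then Algorithm 2.2 is well defined, $S_D\subset C_i$ for all $i$, and Step 1 uses at most $1+4\varepsilon_i^{-2}$ evaluations of $F$.*

*Proof.* The ratio $\Delta_j/\Delta_{j+1}$ is an integer, so each $(j+1)$-block lies in a $j$-block. Thus $t_j\le t_{j+1}\le t$ belong to one $j$-block. Since $p_t^j\in M_j(K_{t_j})$, Lemma 2.7 gives the first inequality in (2.9). Applied with $j=L$ to $K_t\subset K_{t_L}$, it gives $\operatorname{dist}(p_t^L,K_t)\le2\rho_L$. So $y_t$ exists, belongs to $K_t$, and satisfies (2.9).

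In Step 1, whenever $z_{k+1}$ is defined, $z_{k+1}\in G_{k+1}$ implies $\|z_{k+1}-z_k\|\ge\varepsilon_i^2$. As $z_k=\Pi_{G_k}(x_i)$ and $z_{k+1}\in G_k$,
$$4\varepsilon_i^2\ge\|z_{k+1}-x_i\|^2\ge\|z_k-x_i\|^2+\varepsilon_i^4.$$
This bounds the number of evaluations. Every point of $S_D$ satisfies the inequalities in Step 2, so $S_D\subset C_i$ by induction. □

**Lemma 2.9.** *If iteration $i$ is short, then for every $y\in C$ one of its pairs $(z_k,\zeta_k)$ satisfies*
$$\langle\zeta_k,z_k-y\rangle\le\varepsilon_i\|\zeta_k\|\max\{1,\|y-x_i\|\}.$$

*Proof.* Put $t=\varepsilon_i/\max\{1,\|y-x_i\|\}\in(0,1]$ and $v=(1-t)x_{i+1}+ty$. Then $v\in C\cap B(x_i,2\varepsilon_i)$. Since Step 1 has ended, some $k$ satisfies $\langle\zeta_k,z_k-v\rangle\le\varepsilon_i^2\|\zeta_k\|$. Also $\langle\zeta_k,z_k-x_{i+1}\rangle\ge0$, because $x_{i+1}\in C_{i+1}$. Hence $t\langle\zeta_k,z_k-y\rangle\le\varepsilon_i^2\|\zeta_k\|$. □

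## 3 Main Results

Throughout this section, $c=2^{61}$. We have not tried to optimize it.

**Theorem 3.1.** *Let $C_0\supset C_1\supset\cdots$ be nonempty closed convex subsets of $\mathbb R^n$, and let $x_0\in C_0$. Procedure 2.1(b) returns points $x_t\in C_t$, each depending only on $x_0,C_0,\dots,C_t$, such that for every $T$*
$$\sum_{t=0}^{T-1}\|x_{t+1}-x_t\|\le c\sqrt n\,\operatorname{dist}(x_0,C_T).$$

*Proof.* Consider first part (a). By Lemma 2.4, $\Psi(K_t)$ is nondecreasing and lies in $[0,11n]$. Hence there are at most $12n/\Delta_j$ blocks of level $j$. Write
$$y_t=p_t^1+\sum_{j=1}^{L-1}(p_t^{j+1}-p_t^j)+(y_t-p_t^L).$$
We bound the total movement of each term.

The point $p_t^1$ is constant on 1-blocks. By Lemma 2.5, its movement is at most
$$24n/\Delta_1+11n\le25\cdot2^{49}n.$$

The difference $p_t^{j+1}-p_t^j$ is constant on $(j+1)$-blocks. By (2.9), its movement is at most
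$$4\rho_j\cdot12n/\Delta_{j+1}=240\cdot2^{49}\,2^{-j}n.$$

Within an $L$-block, $p_t^L$ is fixed, and $y_t$ is the Steiner point of a decreasing sequence of subsets of $B(p_t^L,2\rho_L)$. So $y_t-p_t^L$ moves at most $2n\rho_L$ within each block, and at most $4\rho_L$ between consecutive blocks. Since $2^L\ge n$, its total movement is at most
$$(2n+4)\rho_L\cdot12n/\Delta_L\le360\cdot2^{36}n.$$

Adding these bounds shows that $y_t$ moves at most $2^{58}n$.

In part (b), the phase with radius $r$ therefore costs at most $2^{58}\sqrt n\,r$, and entering that phase costs at most $2r$. The radii used up to time $T$ are distinct powers of two, each smaller than $2\operatorname{dist}(x_0,C_T)$. Their sum is at most $4\operatorname{dist}(x_0,C_T)$, which proves the theorem. □

The least possible movement, when the sets are known in advance, is $\operatorname{dist}(x_0,C_T)$. With the lower bound of [9], Theorem 3.1 thus shows that the competitive ratio of nested convex body chasing in Euclidean $\mathbb R^n$ has order exactly $\sqrt n$.

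**Theorem 3.2.** *Suppose that $F$ is upper semicontinuous on $C$ with nonempty compact convex values and that $S_D\ne\emptyset$. For every $x_0\in C$ and every choice of the elements $\zeta_k$, the sequence generated by Algorithm 2.2 converges to a solution of* (1.1), *and*
$$\sum_{i=0}^\infty\|x_{i+1}-x_i\|\le c\sqrt n\,\operatorname{dist}(x_0,S_D).$$

*Proof.* Since $S_D\subset C_i$ for all $i$, the length bound follows from Theorem 3.1. Hence $\{x_i\}$ converges to some $\bar x\in C$. If only finitely many iterations were short, all later steps would be longer than a fixed positive number. This is impossible, so infinitely many iterations are short and $\varepsilon_i\to0$.

Fix $y\in C$. For each short iteration $i$, let $(z^i,\zeta^i)$ be the pair given by Lemma 2.9. Since $\|z^i-x_i\|\le2\varepsilon_i$, we have $z^i\to\bar x$. As $F$ is upper semicontinuous with compact values, a subsequence of $\{\zeta^i\}$ converges to some $\xi_y\in F(\bar x)$. Passing to the limit in Lemma 2.9 gives $\langle\xi_y,y-\bar x\rangle\ge0$.

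The set $F(\bar x)$ is compact and convex, and $C$ is convex. The minimax theorem [17] therefore yields
$$\max_{\xi\in F(\bar x)}\inf_{y\in C}\langle\xi,y-\bar x\rangle=\inf_{y\in C}\max_{\xi\in F(\bar x)}\langle\xi,y-\bar x\rangle\ge0.$$
Thus $\bar x\in S$. □

Under the hypotheses of [8, Theorem 3.1] we have $\emptyset\ne S\subset S_D$. So Theorem 3.2 applies, and the length is at most $c\sqrt n\operatorname{dist}(x_0,S)$. The next statement covers the setting of [6], where the values need not be convex.

**Theorem 3.3.** *Suppose that $F$ is upper and lower semicontinuous with nonempty compact values and that $S_D\ne\emptyset$. In Step 1, for $k\ge1$, let $\zeta_k$ be a point of $F(z_k)$ nearest to $\zeta_0$. Then both conclusions of Theorem 3.2 hold.*

*Proof.* The length bound, $x_i\to\bar x$ and $\varepsilon_i\to0$ follow as before. Take a subsequence of short iterations along which the first selections $\zeta_0$ converge to some $\xi\in F(\bar x)$. Fix $y\in C$, and take $(z^i,\zeta^i)$ from Lemma 2.9. Lower semicontinuity gives $\operatorname{dist}(\xi,F(z^i))\to0$, so the selection rule implies $\zeta^i\to\xi$ along the subsequence. Hence $\langle\xi,y-\bar x\rangle\ge0$. Since $\xi$ does not depend on $y$, we have $\bar x\in S$. □

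**Remark 3.4.** The length bound concerns the iterates $x_i$. The trial points $z_k$ lie within $2\varepsilon_i$ of $x_i$ and are not counted. Procedure 2.1 uses exact integrals and projections, whose computational cost we do not estimate.

## 4 Algorithmic Framework

To show that the order $\sqrt n$ is necessary, we allow any deterministic use of evaluations of a single-valued mapping.

**Algorithm 4.1.** The set $C$ and the point $x_0\in C$ are given. At step $k=0,1,\dots$, produce an iterate $x_k\in\mathbb R^n$ (the given point if $k=0$) and a trial point $z_k\in C$, as arbitrary functions of $F(z_0),\dots,F(z_{k-1})$. Then evaluate $F(z_k)$.

**Remark 4.2.** An iterate may be repeated, and movement between trial points is free. The framework therefore includes linesearches, inner loops and finite termination. For single-valued $F$, it contains Algorithm 2.2 and the methods of [6, 8, 18].

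The proof below realizes the hypercube construction of [9] by a variational inequality.

**Theorem 4.3.** *Let $n\ge2$, $C=[-1,1]^n$, $x_0=0$ and $0<\vartheta<1$. Suppose that an instance of Algorithm 4.1 converges to a solution for every Lipschitz single-valued $F$ with $S=S_D\ne\emptyset$. Then there is such an $F$, with $S=S_D=\{x^*\}$ and $x^*\neq x_0$, for which*
$$\sum_{k=0}^\infty\|x_{k+1}-x_k\|\ge\vartheta\sqrt{n-1}\,\|x_0-x^*\|.$$

*Proof.* Fix $\eta\in(0,1)$. We construct nested boxes $Q_k\subset C$ while running the method, in stages $l=1,\dots,n-1$.

Stage 1 begins at step 0. When stage $l$ begins, choose $\sigma_l\in\{-1,1\}$ at distance at least 1 from the $l$th coordinate of the current iterate. The stage ends at the first later step at which that coordinate is within $\eta$ of $\sigma_l$. If $l<n-1$, stage $l+1$ begins at that same step.

Put $I_{-1}=[0,\eta]$. At step $k$, choose a nondegenerate closed interval $I_k\subset I_{k-1}$, at most half as long as $I_{k-1}$, that misses the last coordinate of $z_k$. If $l$ is the latest stage to have begun, put
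$$Q_k=\{\sigma_1\}\times\dots\times\{\sigma_l\}\times[-1,1]^{n-1-l}\times I_k,\qquad r_k=\operatorname{dist}(z_k,Q_k)>0,$$
and
$$F_k(z)=a_k\,\big(z-\Pi_{Q_k}(z)\big)\prod_{j<k}\Big(1-\frac{\operatorname{dist}(z,Q_j)}{r_j}\Big)_+.$$
Here $a_k>0$ is chosen so that both the supremum norm and the Lipschitz constant of $F_k$ on $C$ are at most $2^{-k}$. Give the method the value $\sum_{j\le k}F_j(z_k)$.

The mapping $F=\sum_kF_k$ is Lipschitz. Since $F_j(z_k)=0$ for $j>k$, the run just constructed is the run of the method on $F$.

Let $Q=\bigcap_kQ_k\ne\emptyset$. Then $F=0$ on $Q$. For $y\in Q$ and $z\in C$,
$$\langle z-\Pi_{Q_k}(z),z-y\rangle\ge\operatorname{dist}^2(z,Q_k),$$
so $Q\subset S\cap S_D$. If $z\notin Q$, take the least $k$ with $z\notin Q_k$. The product in $F_k(z)$ equals 1, so $\langle F(z),z-y\rangle>0$ and $z\notin S$. Finally, $S_D\subset S$ by continuity of $F$ (Minty's lemma). Hence $S=S_D=Q$.

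By hypothesis, the iterates converge to a point of $Q$. Every stage therefore ends, and each contributes at least $1-\eta$ to the length. It also follows that $Q=\{x^*\}$ with $n-1\le\|x^*\|^2\le n-1+\eta^2$. The length is at least $(n-1)(1-\eta)$, which proves the claim for small $\eta$. □

## 5 An Example

We check that the method of [8] can have infinite length under its own hypotheses.

**Example 1.** Let $C=\mathbb R^2$ and $F(x)=\|x\|^2Jx$, where $J$ is the rotation through $\pi/2$. Then $F$ is continuous and $S=S_D=\{0\}$. Run [8, Algorithm 2.2] from $x_0\ne0$ with any admissible parameters.

In the notation of [8], the accepted trial point is $z=x_i-\eta_i\mu F(x_i)$ with $\eta_i\in(0,1]$, and the update reduces to
$$x_{i+1}=x_i-\frac{\langle F(z),x_i-z\rangle}{\|F(z)\|^2}F(z).$$
Since $F(z)\perp z$, the point $x_{i+1}$ is the projection of $x_i$ onto the line $\mathbb Rz$. Put $R_i=\|x_i\|$, and let $\varphi_i\in(0,\pi/2)$ be the angle between $x_i$ and $z$. Then
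$$\tan\varphi_i=\eta_i\mu R_i^2,\qquad R_{i+1}=R_i\cos\varphi_i>0,\qquad\|x_{i+1}-x_i\|=R_i\sin\varphi_i.$$
It follows that
$$\|x_{i+1}-x_i\|=(R_i-R_{i+1})\cot\frac{\varphi_i}2\ge\frac{R_i-R_{i+1}}{\mu R_i^2}.$$
By [8, Theorem 3.1], $R_i$ decreases to zero. Hence $\sum_{i\ge k}\|x_{i+1}-x_i\|\ge1/(\mu R_k)$ for every $k$, and the total length is infinite. On the same problem, Algorithm 2.2 of the present paper has length at most $c\sqrt2\,\|x_0\|$.
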